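# Size of Lyapunov and Dwell Time Characterizations for ISS of Linear Impulsive Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many Lyapunov functions are needed to certify all switching signals under which a linear impulsive switched system is input-to-state stable (ISS). Dwell times range over a compact interval, and ISS is uniform in the initial time. For the signals with decay rate $\varepsilon$ and a fixed, sufficiently large overshoot, we bound this number from above and below in terms of two *critical ranks* of the system. Suppose that both ranks equal $k\ge1$ and the state has dimension $n$. Up to logarithmic factors, decreasing ISS-Lyapunov functions then require $\varepsilon^{-k(n+1)/2}$ distinct functions at the switching instants if the signal is given in advance, and $\varepsilon^{-(nk-k(k-1)/2)}$ if it is revealed online. Non-decreasing functions with a scalar correction term lower both exponents by exactly one. The two ranks coincide under norm-bounded uncertainty in the jump matrices, except for at most $n$ radii, and for several classes with finitely many modes. We also show that a necessary and sufficient dwell time condition with continuous clock updates needs at least $nk-k(k-1)/2$ clocks, where $k$ is the lower critical rank. For linear systems $n(n+1)/2$ clocks always suffice, while for a certain planar nonlinear system no number does.

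## I. Introduction

In an impulsive switched system, an external signal selects both the flow and the instants at which the state jumps. The same system may be ISS for one signal and unstable for another. Stability analysis therefore amounts to describing a set of signals. Average dwell time [2], its reverse form [3], and mode-dependent variants [4] describe parts of this set.

Ahmed, Bachmann, and Trenn [1] aim at a complete description through time-varying ISS-Lyapunov functions. They distinguish decreasing functions from non-decreasing ones, and pass from the latter to the former by a scalar correction term. Their converse theorem concerns a given signal. For an unknown signal, they obtain sufficient conditions from one time-invariant function per mode, together with mode-dependent average dwell and leave times (MDADT and MDALT).

This leaves open what a complete description costs. How many functions does it need? How many are saved by allowing them to increase? How many more are needed when the signal is unknown? Can a dwell time condition be necessary as well as sufficient?

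We address these questions for linear systems with dwell times in a compact interval. We count the functions of the state that must be available at the switching instants in order to certify all signals with overshoot $C$ and decay rate $\varepsilon$. The answer depends on two critical ranks $\underline k\le\overline k$, which count the non-decaying directions of marginally stable signals. If $\underline k=\overline k=k\ge1$ and $C$ is sufficiently large, the number is $\varepsilon^{-d}$ up to powers of $\ln(1/\varepsilon)$, with $d$ as in Table I.

| | Given signal | Unknown signal |
|---|---|---|
| Decreasing | $k(n+1)/2$ | $nk-k(k-1)/2$ |
| Non-decreasing | $k(n+1)/2-1$ | $nk-k(k-1)/2-1$ |

*Table I. Exponents when both critical ranks equal $k\ge 1$ (Corollary 9).*

Ellipsoidal norms attain these exponents, and arbitrary continuous functions cannot improve them. The upper right entry, with $k=\underline k$, also bounds from below the number of clocks in any exact dwell time condition with continuous updates. The two ranks agree for every system with uncertain jump matrices, apart from at most $n$ radii of uncertainty. We do not prove that they agree for generic systems with finitely many modes.

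The results relate to the closest earlier work as follows.

- The converse theorem in [1] treats one signal at a time. Della Rossa and Tanwani [5] characterize the classical average dwell time inequalities by a jump-dependent trajectory estimate. We prescribe no average dwell time, and certify every signal with the stated margin.
- Ahmadi and Jungers [6] and Mason, Chitour, and Sigalotti [7] show that standard classes of Lyapunov functions need unbounded complexity as the system varies, under arbitrary switching. Our bounds hold for a fixed system and give the growth rate.
- Lyapunov functions indexed by past or future modes appear in [8], [9], [10]. Della Rossa and Jungers [10] observe numerical gains from combining the two. For our problem, knowing the future lowers the exponent in Table I by exactly $k(n-k)/2$.
- Automata describing sets of stabilizing signals are constructed in [11], [12]. We know of no earlier matching bounds for covering all signals with a given margin, or lower bounds on the number of clocks in an exact condition.

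Section II formulates the problem. Sections III and IV prove the upper and lower bounds. Section V treats exact dwell time conditions, and Section VI determines the critical ranks for several classes of systems. Section VII concludes. Technical lemmas are collected in the Appendix.

## II. Preliminaries and Problem Formulation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\varrho$ for the spectral radius. Singular values $s_i$, and eigenvalues $\lambda_i$ of symmetric matrices, are listed in decreasing order. For symmetric matrices, $[X,Y]=\{G:X\preceq G\preceq Y\}$ and $|x|_G=(x^TGx)^{1/2}$. The matrix units are $e_{ab}$.

We put $\Lambda=\ln(1/\varepsilon)$. The letter $c$ denotes positive constants that may change from line to line. They depend on the system and on $C$, but not on $\varepsilon$, the signal, or the Lyapunov functions.

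**Definition 1.** Let $\mathcal M$ be a compact metric space of modes, possibly finite, and let $\Theta=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+$. An *event* is a pair $a=(p,\theta)\in\mathcal A:=\mathcal M\times\Theta$. A *word* is a finite sequence of events, and a *switching signal* $\sigma=(a_j)_{j\ge1}$ is an infinite one. Its switching instants are $t_j=\theta_1+\dots+\theta_j$, with $t_0=0$. Consecutive modes may agree.

We consider
$$
\Sigma:\quad
\begin{cases}
\dot x(t)=A_{p_j}x(t)+B_{p_j}u(t),&t\in[t_{j-1},t_j),\\
x(t_j)=J_{p_j}x(t_j^-)+H_{p_j}u(t_j^-),
\end{cases}
$$
where $x\in\mathbb R^n$ and the matrices depend continuously on $p$. Set
$$
E(p,\theta)=J_pe^{\theta A_p},\qquad E_j=E(a_j),\qquad \Phi(j,i)=E_j\cdots E_{i+1}.
$$
The *product* of a word $a_1,\dots,a_\ell$ is $E(a_\ell)\cdots E(a_1)$. For $C\ge1$ and $\varepsilon\ge0$, let
$$
\Omega(C,\varepsilon)=\{\sigma:\ \|\Phi(j,i)\|\le Ce^{-\varepsilon(j-i)}\text{ for all }0\le i\le j\}.
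$$

We call $\Sigma$ *ISS for $\sigma$* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that $|x(t)|\le\beta(|x(s)|,t-s)+\gamma(\|u\|_\infty)$ for all $t\ge s$ and all solutions starting at any time $s\ge0$. By standard linear theory [13], this holds exactly when $\sigma\in\Omega(C,\varepsilon)$ for some $C$ and some $\varepsilon>0$.

**Definition 2** (cf. [1, Def. 11]). A *decreasing ISS-Lyapunov function* for $\sigma$ is a function $W_\sigma(t,x)$, continuous on each $[t_{j-1},t_j)\times\mathbb R^n$, with the following properties for some $\alpha_1,\alpha_2,\alpha_3,\chi\in\mathcal K_\infty$ and some continuous positive definite $\varphi$.

1. $\alpha_1(|x|)\le W_\sigma(t,x)\le\alpha_2(|x|)$.
2. Along every solution, whenever $W_\sigma\ge\chi(\|u\|_\infty)$, its Dini derivative during flows is at most $-\varphi(W_\sigma)$, and it does not increase at jumps.
3. A jump from a value below $\chi(\|u\|_\infty)$ leads to a value at most $\alpha_3(\|u\|_\infty)$.

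Taking $u=0$ gives
$$
W_\sigma(t_j,E_jx)\le W_\sigma(t_{j-1},x).\tag{1}
$$

**Definition 3.** A finite set $\mathcal V$ of functions $\mathbb R^n\to[0,\infty)$ is a *non-decreasing library* for $\Omega(C,\varepsilon)$ if every $\sigma\in\Omega(C,\varepsilon)$ has a decreasing ISS-Lyapunov function with
$$
W_\sigma(t_j,x)=V_j(e^{h_j}x),\qquad V_j\in\mathcal V,\quad h_j\in\mathbb R,\quad j\ge0.
$$
It is a *decreasing library* if this is achieved with $h_j=0$. It is *causal* if the choices can be made so that $(V_j,h_j)$ depends only on $a_1,\dots,a_j$ and the newly activated mode $p_{j+1}$.

The least size of a decreasing library is $N_{\rm g}(C,\varepsilon)$, and that of a causal decreasing library is $N_{\rm u}(C,\varepsilon)$. The subscripts stand for a given and an unknown signal. The corresponding numbers for non-decreasing libraries are $\widetilde N_{\rm g}$ and $\widetilde N_{\rm u}$.

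**Remark 4.** As in [1], "non-decreasing" means that $V_j(x(t_j))$ need not decrease. For homogeneous functions with linear rates, the construction in [1, Thm. 15] multiplies such a function by the exponential of a scalar correction term. The numbers $h_j$ play this role here, but need not come from a dwell time condition. The comparison functions in Definition 2 may depend on $\sigma$.

**Definition 5.** A matrix $X\in\mathbb R^{n\times n}$ is *regular* if there are a neighborhood $U$ of $X$, an integer $\ell$, and a continuous map $w:U\to\mathcal A^\ell$ such that $w(Y)$ has product $Y$ for each $Y\in U$.

The *lower critical rank* $\underline k$ is the largest number of eigenvalues of modulus one, counted with multiplicity, of a regular matrix with spectral radius one.

The *upper critical rank* $\overline k$ is the largest $k$ for which some signal in $\bigcup_C\Omega(C,0)$ satisfies $\inf_js_k(\Phi(j,0))>0$. Either rank is zero if there is no such matrix or signal.

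For example, a product is regular if its dwell times are interior points of $\Theta$ and its derivative with respect to them has rank $n^2$. The regular matrices form an open set, which is preserved under multiplication by invertible products.

Finally, we put
$$
d_{\rm g}(k)=\frac{k(k+1)}2+\frac{k(n-k)}2,\qquad d_{\rm u}(k)=\frac{k(k+1)}2+k(n-k).
$$
These are the entries in the first row of Table I.

## III. Sufficient number of ISS-Lyapunov functions

**Theorem 6.** Let $\max\{1,\overline k\}\le k\le n$, $C\ge1$, and $*\in\{{\rm g},{\rm u}\}$. For all sufficiently small $\varepsilon>0$,
$$
N_*(C,\varepsilon)\le\Lambda^c\varepsilon^{-d_*(k)},\qquad
\widetilde N_*(C,\varepsilon)\le\Lambda^c\varepsilon^{1-d_*(k)}.
$$
The libraries can be chosen to consist of ellipsoidal norms.

The construction starts from the classical Gramians. The following lemma shows that they can be large in only $k$ directions. Statements about the index $k+1$ are void when $k=n$.

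**Lemma 7.** Let $k\ge\overline k$ and $\sigma\in\Omega(C,\varepsilon)$ with $\varepsilon>0$ small. Suppose that $P_0\in[I,2I]$ and $P_j-E_jP_{j-1}E_j^T\in[I,2I]$. Then
$$
I\preceq P_j\preceq\frac c\varepsilon I,\qquad
\lambda_{k+1}(P_j)\le c_1\Lambda,\qquad
E_j^TP_j^{-1}E_j\preceq\Big(1-\frac\varepsilon c\Big)P_{j-1}^{-1}.
$$

*Proof.* We have $P_j=\sum_{i=0}^j\Phi(j,i)D_i\Phi(j,i)^T$ with $D_i\in[I,2I]$. This gives the first estimate, and hence $E_jP_{j-1}E_j^T\preceq(1-\varepsilon/c)P_j$. For $P,P'\succ0$,
$$
EPE^T\preceq P'\iff E^TP'^{-1}E\preceq P^{-1},\tag{2}
$$
because both sides say that $\|P'^{-1/2}EP^{1/2}\|\le1$. The third estimate follows.

The function $v=s_1\cdots s_{k+1}$ is submultiplicative. Since $k\ge\overline k$, every signal in the compact, shift-invariant set $\Omega(C,0)$ has $v(\Phi(j,0))<1/2$ for some $j$. By compactness, such a $j$ can be chosen uniformly bounded. Concatenation gives $\gamma>0$ such that
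$$
s_{k+1}(\Phi(j,i))\le ce^{-\gamma(j-i)}\quad\text{on }\Omega(C,0).
$$
Put $L=\lceil\Lambda/\gamma\rceil$. The terms of $P_j$ with $j-i<L$ have total norm at most $2C^2L$. The remaining terms, if any, sum to $\Phi(j,j-L)P_{j-L}\Phi(j,j-L)^T$, whose $(k+1)$th eigenvalue is at most $c$. Weyl's inequality gives the second estimate. ∎

*Proof of Theorem 6.* We construct matrices $G_j$, lying on a small set of rays through the origin, such that
$$
\frac\varepsilon cI\preceq G_j\preceq cI,\qquad
E_j^TG_jE_j\preceq e^{-4\kappa}G_{j-1},\qquad\kappa=\frac\varepsilon c.\tag{3}
$$
By Lemma 18, one norm per ray then forms a non-decreasing library. It is causal if the $G_j$ are chosen causally.

**Step 1: Unknown signal.** For dyadic $r\in[2,c/\varepsilon]$, let
$$
\mathcal B_r=\{P\in[0,rI]:\lambda_{k+1}(P)\le c_1\Lambda\}.
$$
The matrices of rank at most $k$ in $[0,I]$ are a Lipschitz image of the product of $[0,1]^k$ with the manifold of orthonormal $k$-frames. This product has dimension $d_{\rm u}(k)$. Thus $\mathcal B_r$ is covered by $cr^{d_{\rm u}(k)}$ balls of radius $c\Lambda$, and its volume is at most $\Lambda^cr^{d_{\rm u}(k)}$.

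Apply Lemma 19 to each $\mathcal B_r$ with $\tau=4/r$ and $v=1$. In total this gives at most $\Lambda^c\varepsilon^{1-d_{\rm u}(k)}$ rays.

Choose $P_j$ recursively. Put $X=E_jP_{j-1}E_j^T+I$, or $X=I$ if $j=0$, and take $r$ with $r/2<\|X+I\|\le r$. Lemma 7 applies to every choice $P_j\in[X,X+I]$, so this interval lies in $\mathcal B_r$. Also, $\|X\|\ge r/4$. Hence one of the rays meets the interval. Select $P_j$ there by a rule depending only on $X$. Then $G_j=P_j^{-1}$ is causal, lies on one of the inverted rays, and satisfies (3).

**Step 2: Given signal.** Let
$$
P_0=I,\qquad P_j=E_jP_{j-1}E_j^T+I,\qquad Q_j=\sum_{i\ge j}\Phi(i,j)^T\Phi(i,j).
$$
Then $E_j^TQ_jE_j=Q_{j-1}-I$ and $I\preceq Q_j\preceq(c/\varepsilon)I$. Let $\Pi_j$ be the orthogonal projection onto the span of $n-k$ eigenvectors belonging to the smallest eigenvalues of $P_j$. Define
$$
X_j=2C^2\varepsilon Q_j+P_j^{-1},\qquad S_j=\varepsilon I+\tfrac12(c_1\Lambda)^{-2}\Pi_j.
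$$
Since $(P_j-I/2)^{-1}-P_j^{-1}\succeq P_j^{-2}/2$, Lemma 7 gives
$$
X_j+S_j\preceq2C^2\varepsilon Q_j+\varepsilon I+(P_j-I/2)^{-1}\preceq c_2I.
$$
Using (2) and $\|E_j\|\le C$, we obtain
$$
E_j^T(X_j+S_j)E_j\preceq X_{j-1}-\varepsilon I.
$$
Consequently, *every* choice $G_j\in[X_j,X_j+S_j]$ satisfies (3).

Take a unit vector $y\in\ker\Pi_j$ and a dyadic $r\in[\varepsilon,2c_2]$ with $r/2<y^TX_jy+\varepsilon\le r$. Then $y^TS_jy=\varepsilon$ and $y^TX_jy\ge r/4$. The interval $[X_j,X_j+S_j]$ lies in
$$
\mathcal B'_r=\{G\in[0,c_2I]:\lambda_n(G)\le r\},
$$
which has volume at most $cr$. Moreover, $\det S_j\ge\varepsilon^k\Lambda^{-c}$.

Apply Lemma 19 to each $\mathcal B'_r$ with $\tau=4\varepsilon/r$ and $v=\varepsilon^k\Lambda^{-c}$. In total, at most $\Lambda^c\varepsilon^{1-k(n+1)/2}$ rays meet all these intervals.

**Step 3: Decreasing libraries.** In either construction, write $G_j=e^{2h_j}\widehat G_j$ with $\|\widehat G_j\|=1$. Then $|h_j|\le c\Lambda$. Round $h_j$ down to a multiple of $\kappa$. The contraction in (3) persists with the factor $e^{-2\kappa}$, and only $c\Lambda/\varepsilon$ points on each ray are used. Lemma 18 completes the proof. ∎

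## IV. Sufficient and necessary number of ISS-Lyapunov functions

We now prove the lower bounds. No convexity, homogeneity, or smoothness is required of the functions in a library.

**Theorem 8.** Let $k=\underline k\ge1$. There is $C_0$ such that, for $C\ge C_0$, $*\in\{{\rm g},{\rm u}\}$, and all sufficiently small $\varepsilon>0$,
$$
N_*(C,\varepsilon)\ge\frac1c(\varepsilon\Lambda)^{-d_*(k)},\qquad
\widetilde N_*(C,\varepsilon)\ge\frac1c(\varepsilon\Lambda)^{1-d_*(k)}.
$$

Together with Theorem 6, this yields our main result.

**Corollary 9.** If $\underline k=\overline k=k\ge1$ and $C\ge C_0$, then, for $*\in\{{\rm g},{\rm u}\}$,
$$
\lim_{\varepsilon\to0}\frac{\ln N_*(C,\varepsilon)}{\ln(1/\varepsilon)}=d_*(k),\qquad
\lim_{\varepsilon\to0}\frac{\ln\widetilde N_*(C,\varepsilon)}{\ln(1/\varepsilon)}=d_*(k)-1.
$$

The idea of the proof is to build signals along which a $k$-dimensional subspace moves freely while decaying very slowly. The sublevel sets of a Lyapunov function stay bounded, so on average they can waste almost no volume along this subspace. A fixed sequence of library functions achieves this for only a small fraction of the signals.

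**Lemma 10.** If $k=\underline k\ge1$, then in suitable coordinates there is an invertible regular matrix $M=\operatorname{diag}(I_k,M_s)$ with $\|M_s\|\le1/4$. In particular, $\underline k\le\overline k$.

*Proof.* Take a regular matrix as in Definition 5. Each real Jordan block with eigenvalues of modulus one is similar to a companion matrix. Its characteristic polynomial is a limit of real polynomials whose roots are distinct roots of unity. A small perturbation therefore gives an invertible regular matrix that is the direct sum of a $k\times k$ matrix of finite order and a matrix with spectral radius less than one. A suitable power is the required $M$. Repeating a word with product $M$ shows that $\overline k\ge k$. ∎

We work in these coordinates, which affects only the constants. Fix $U$, $\ell$, and $w$ as in Definition 5 for $M$. Put $q=k(n-k)$ and $\Pi=\operatorname{diag}(I_k,0)$. For a small $\rho\in(0,1/4]$, consider parameters
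$$
\xi\in\mathbb R^{(n-k)\times k},\quad\eta\in\mathbb R^{k\times(n-k)},\quad T\in\mathbb R^{k\times k},\qquad|\xi|,\ |\eta|,\ |T-I|\le\rho.\tag{4}
$$
The parameters $\xi,\eta$ are absent if $k=n$. With $R=T^{-1}(I+\eta\xi)^{-1}$, define
$$
\Gamma(\xi,T)=\begin{pmatrix}T&0\\\xi T&I\end{pmatrix},\qquad
\Psi(\xi,\eta,T)=\begin{pmatrix}R&R\eta\\-\xi&I\end{pmatrix}.
$$
Given $L\ge3$, $\delta>0$, and a parameter sequence with $(\xi_0,\eta_0,T_0)=(0,0,I)$, let
$$
F_j=e^{-\delta}\Gamma_jM^L\Psi_{j-1}
=(e^{-\delta}\Gamma_jM)\,M^{L-3}\,(M^2\Psi_{j-1}M^{-1})\,M.\tag{5}
$$
Fix $\rho$ and $\delta_0\le1/(2k)$ so small that Lemma 20 applies and both bracketed factors lie in $U$ whenever $\delta\le\delta_0$.

Applying $w$ to the $L$ factors gives a *block* of $L\ell$ events with product $F_j$. The concatenation of these blocks is a *test signal*. Every block begins with the same word $w(M)$, and the first $j$ blocks do not depend on $\eta_j$.

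Direct multiplication gives
$$
e^\delta\Psi_jF_j\Psi_{j-1}^{-1}=\begin{pmatrix}I&R_j\eta_jM_s^L\\0&M_s^L\end{pmatrix}.\tag{6}
$$
Every nonempty product of matrices (6) equals $\Pi+O(4^{-L})$, uniformly in the number of factors. Hence $\|F_j\cdots F_{i+1}\|\le ce^{-\delta(j-i)}$. Products of consecutive events within a block are bounded independently of $L$, because the powers of $M$ are bounded. Therefore
$$
\text{every test signal belongs to }\Omega\big(C_0,\delta/(L\ell)\big),\tag{7}
$$
with $C_0$ independent of $L$ and $\delta$.

Finally, for $\zeta\in\mathbb R^{(n-k)\times k}$ with $|\zeta|\le1$, the matrix $F_j$ maps $(y,\zeta y)$ to $(y',\zeta'y')$, where
$$
y'=e^{-\delta}T_jR_{j-1}(I+\eta_{j-1}\zeta)y,\qquad
|\zeta'-\xi_j|\le c4^{-L}|\zeta-\xi_{j-1}|,\tag{8}
$$
and $\zeta'$ does not depend on $y$.

*Proof of Theorem 8.* Choose $L=\lceil\Lambda\rceil$ and $\delta=\varepsilon L\ell$. For small $\varepsilon$, the test signals belong to $\Omega(C_0,\varepsilon)$, and $|\zeta'-\xi_j|\le\delta$ in (8).

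Let $\mathcal V$ be a library of size $N$, with unused functions discarded. Put $\iota=1$ in the decreasing case and $\iota=0$ in the non-decreasing case. For a test signal, let
$$
\mathcal D_j=\{x:W_\sigma(t_{jL\ell},x)<1\}.
$$
These open sets lie between two balls centered at the origin, with radii independent of $j$. By (1), $F_j\mathcal D_{j-1}\subset\mathcal D_j$. Each $\mathcal D_j$ is a dilate of some $\{V<1\}$ with $V\in\mathcal V$, and equals it if $\iota=1$.

Below, $O(1)$ may depend on the signal and its Lyapunov function, but not on the number $m$ of blocks.

**Step 1: Loss of volume.** Define
$$
D_j(\zeta)=\{y\in\mathbb R^k:(y,\zeta y)\in\mathcal D_j\},\qquad
f_j(\zeta)=\ln\operatorname{vol}D_j(\zeta),\qquad
f_j^*(\xi)=\sup_{|\zeta-\xi|\le\delta}f_j(\zeta).
$$
Both functions are lower semicontinuous. Let $b(\zeta,\eta)=\ln\det(I+\eta\zeta)$, and let $c_3$ be a Lipschitz constant of $b$ in $\zeta$ for $|\zeta|\le1$, $|\eta|\le\rho$. Then
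$$
\Delta_j(\xi,\eta):=\sup_{|\zeta|\le1}\big[f_j(\zeta)+b(\zeta,\eta)\big]-f_j^*(\xi)-b(\xi,\eta)+c_3\delta
$$
is nonnegative. It is unchanged if $\mathcal D_j$ is dilated.

By (8) and $F_{j+1}\mathcal D_j\subset\mathcal D_{j+1}$, every $|\zeta|\le1$ satisfies
$$
f_{j+1}^*(\xi_{j+1})\ge f_j(\zeta)+b(\zeta,\eta_j)-b(\xi_j,\eta_j)+\ln\frac{\det T_{j+1}}{\det T_j}-k\delta.
$$
Take the supremum over $\zeta$. The bounded sequence $\pi_j=f_j^*(\xi_j)-\ln\det T_j$ then satisfies
$$
\Delta_j(\xi_j,\eta_j)\le\pi_{j+1}-\pi_j+(c_3+k)\delta.
$$
Summation gives
$$
\sum_{j=1}^m\Delta_j(\xi_j,\eta_j)\le c\delta m+O(1).\tag{9}
$$

**Step 2: Loss of shape.** By (8) with $\zeta=\xi_{j-1}$, the matrix $Y_j=e^{-\delta}T_jT_{j-1}^{-1}$ maps $D_{j-1}(\xi_{j-1})$ into $D_j(\xi_j)$. The moment matrices $K_j=\int_{D_j(\xi_j)}yy^T\,dy$ therefore satisfy $(\det Y_j)Y_jK_{j-1}Y_j^T\preceq K_j$. Equivalently,
$$
Z_j=(\det Y_j)^{1/2}K_j^{-1/2}Y_jK_{j-1}^{1/2}\tag{10}
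$$
has norm at most one. For $\det Z>0$, put
$$
\psi_0(Z)=k\ln\|Z\|-\ln\det Z,\qquad
\psi_1(Z)=\begin{cases}-\ln\det Z,&\|Z\|\le1,\\+\infty,&\|Z\|>1.\end{cases}
$$
Then $0\le\psi_0\le\psi_1$, and $\psi_0(Z_j)$ is unchanged if the sets $\mathcal D_i$ are dilated. The determinants in (10) telescope, so
$$
\sum_{j=1}^m\psi_\iota(Z_j)\le c\delta m+O(1).\tag{11}
$$

**Step 3: Counting for a given signal.** For $j\ge1$, choose all parameters in (4) independently. Use normalized Lebesgue measure for $\xi_j,\eta_j$ and normalized Haar measure for $T_j$.

For a fixed tuple $(V_0,\dots,V_m)\in\mathcal V^{m+1}$, let
$$
\Xi_m=\sum_{j=1}^m\big[\Delta_j(\xi_j,\eta_j)+\psi_\iota(Z_j)\big],
$$
computed with $\{V_j<1\}$ in place of $\mathcal D_j$. This is a measurable function of the parameters. Integrate over $T_m,\dots,T_1$, in this order, using Lemma 21. Then integrate over the pairs $(\xi_j,\eta_j)$ using Lemma 20. We obtain
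$$
\mathbb E\,e^{-\Xi_m/\delta}\le\big(c\,\delta^{k(k+1)/2-1+\iota+q/2}\big)^m
=\big(c\,\delta^{d_{\rm g}(k)-1+\iota}\big)^m.
$$

Let $\mathcal E_m$ be the event that $\Xi_m\le c_4\delta m$ for some tuple, where $c_4$ exceeds the sum of the constants $c$ in (9) and (11). Every parameter sequence lies in $\mathcal E_m$ for all large $m$, so $\mathbb P(\mathcal E_m)\to1$. On the other hand, Markov's inequality and a union bound give
$$
\mathbb P(\mathcal E_m)\le N^{m+1}e^{c_4m}\big(c\,\delta^{d_{\rm g}(k)-1+\iota}\big)^m.
$$
Taking $m$th roots yields $N\ge c^{-1}\delta^{-(d_{\rm g}(k)-1+\iota)}$. Since $\delta\le c\varepsilon\Lambda$, this proves the assertion for $*={\rm g}$.

**Step 4: Counting for an unknown signal.** Suppose that the library is causal. The set $\mathcal D_j$ is then determined before $\eta_j$ is chosen. Keep $\xi_j$ and $T_j$ random, but choose $\eta_j$ recursively to maximize $\Delta_j(\xi_j,\cdot)$ over
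$$
\mathcal Y=\{0\}\cup\{\rho e_{ab}:1\le a\le k,\ 1\le b\le n-k\}.
$$
Estimates (9) and (11) hold for the resulting test signal.

Repeat Step 3 with $\max_{\eta\in\mathcal Y}\Delta_j(\xi_j,\eta)$ in the definition of $\Xi_m$. For a fixed tuple, $\Xi_m$ now depends only on the $\xi_j$ and $T_j$. The second estimate of Lemma 20 replaces $\delta^{q/2}$ by $\delta^q$. This replaces $d_{\rm g}(k)$ by $d_{\rm u}(k)$. ∎

## V. Exact dwell time conditions

We next consider tests on the switching signal that need not involve any Lyapunov function.

**Definition 11.** A *clock condition* consists of a closed subset $\mathcal Z$ of a Euclidean space, a point $z_0\in\mathcal Z$, and a continuous map $\Upsilon:\mathcal Z\times\mathcal A\to\mathcal Z$. It *accepts* $\sigma$ if the sequence $z_j=\Upsilon(z_{j-1},a_j)$ is bounded. Its *number of clocks* is the covering dimension of $\mathcal Z$. It is *sufficient* if $\Sigma$ is ISS for every accepted signal, and *exact* if it accepts precisely these ISS signals.

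For finitely many modes, the MDADT and MDALT conditions of [1], with unspecified offsets, together form a condition with two clocks. Stable modes update the first by $z\mapsto\max\{0,z+\tau_p-\theta\}$, and unstable modes update the second by $z\mapsto\max\{0,z+\theta-\tau_p\}$. Storing finitely many previous modes adds no dimension. Updates with discontinuous guards are not covered by the definition.

**Theorem 12.**

1. Every system $\Sigma$ has an exact condition with $n(n+1)/2$ clocks. If all $E(a)$ are entrywise nonnegative, $n$ clocks suffice.
2. Let $k=\underline k\ge1$. There is $\varepsilon_0>0$ with the following property. For every countable family of sufficient conditions, each with fewer than $d_{\rm u}(k)$ clocks, some signal in $\Omega(C_0,\varepsilon_0)$ is accepted by none of them.

In particular, if $\underline k=n$, the least number of clocks in an exact condition is $n(n+1)/2$.

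*Proof.* For 1), use the classical recursion $P\mapsto E(a)PE(a)^T+I$ on the positive semidefinite cone, with $P_0=I$. Exponential stability makes it bounded. Conversely, $P_j\preceq rI$ implies $E_jP_{j-1}E_j^T\preceq(1-1/r)P_j$, and hence exponential stability. For nonnegative matrices, the same argument applies entrywise to $z\mapsto E(a)z+\mathbf 1$ with $z_0=\mathbf 1$.

We prove 2) in three steps.

**Step 1: Confusing two parameters creates growth.** Restrict $T$ in (4) to symmetric matrices. The parameters $\omega=(\xi,T)$ then contain a cube $\mathcal Q$ of dimension $d_{\rm u}(k)$. For distinct $\omega,\tilde\omega\in\mathcal Q$, let
$$
K(\omega,\tilde\omega,\eta)=\Psi(\xi,\eta,T)\,\Gamma(\tilde\xi,\tilde T)\,\Pi.
$$
Its nonzero eigenvalues are those of
$$
T^{-1}(I+\eta\xi)^{-1}(I+\eta\tilde\xi)\tilde T.\tag{12}
$$
Exchanging $\omega$ and $\tilde\omega$ inverts (12).

If $T\ne\tilde T$, take $\eta=0$. Then (12) is similar to a positive definite matrix other than $I$. If $T=\tilde T$, estimate (14) of the Appendix gives $\eta$ for which (12) has positive determinant different from one. In both cases, $\varrho(K)>1$ for one order of the pair.

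The pairs lying on opposite faces of $\mathcal Q$ form a compact set. We can therefore divide them into finitely many *types* $i=1,\dots,n_0$ with the following property. Each type specifies an order, a value of $\eta$, and a matrix $K^{(i)}$ with spectral radius greater than one. For all pairs of this type, $\|K-K^{(i)}\|\le\kappa_i/2$, where $\kappa_i$ is given by Lemma 22.

Let $\lambda>1$ be the smallest of the growth factors from that lemma. Fix $L$ so large that the $O(4^{-L})$ terms below have norm at most $\min_i\kappa_i/2$. Fix $\delta\le\delta_0$ with $\lambda e^{-\delta n_0}>1$, and put $\varepsilon_0=\delta/(L\ell)$. These choices do not depend on any clock condition.

**Step 2: One condition.** Take a sufficient condition with fewer than $d_{\rm u}(k)$ clocks, and any initial $j_0$ blocks of a test signal. Continue the signal as follows.

Given the earlier parameters, the clock state after block $j$ is a continuous function of $\omega_j\in\mathcal Q$. By Lemma 23, it takes the same value at two points on opposite faces. Order them as $(\omega_j,\tilde\omega_j)$ and choose $\eta_j$, both according to their type.

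Replacing the last factor $e^{-\delta}\Gamma(\omega_j)M$ of block $j$ by $e^{-\delta}\Gamma(\tilde\omega_j)M$ does not change the clock state at the end of that block. By induction, any set of blocks can be altered in this way without changing the clock state at any block end.

Suppose that the unaltered signal is accepted. Then every altered signal is accepted. Indeed, the states inside the blocks are bounded as well, because $\Upsilon$ is continuous, $\mathcal A$ is compact, and the block length is fixed.

Some type $i$ occurs at least $m/n_0$ times among the first $m$ new blocks, for infinitely many $m$. Alter exactly the blocks of this type. In the normalization (6), an altered block equals $K+O(4^{-L})$, and a run of unaltered blocks equals $\Pi+O(4^{-L})$. Since $K\Pi=K$, a possibly empty run followed by an altered block is within $\kappa_i$ of $K^{(i)}$.

By Lemma 22, for infinitely many $r$, the product of the new blocks up to the $r$th altered one has norm at least $c^{-1}(\lambda e^{-\delta n_0})^r$. This is unbounded, which contradicts sufficiency. Hence the unaltered continuation drives the clock state out of every ball.

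**Step 3: Countably many conditions.** Enumerate the pairs consisting of a condition in the family and an integer radius. For each pair in turn, add blocks as in Step 2 until the clock state of that condition exceeds that radius in norm. The resulting test signal is accepted by none of the conditions. By (7), it belongs to $\Omega(C_0,\varepsilon_0)$. ∎

The first part of Theorem 12 has no counterpart for general nonlinear systems.

**Theorem 13.** Identify $\mathbb R^2$ with $\mathbb C$, let $\Theta=[\pi,3\pi]$, and consider the locally Lipschitz impulsive system
$$
\dot x=\mathrm ix+\max\{|u|-|x|,0\}\,x,\qquad
x^+=\min\big\{1,\max\{\tfrac12,\tfrac12|\operatorname{Im}x|\}\big\}\,x.
$$
Its ISS signals do not form a countable union of closed subsets of $\Theta^{\mathbb N}$. Consequently, no countable family of sufficient clock conditions, with any numbers of clocks, accepts all of them.

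*Proof.* For $\nu$ in the compact space $(\mathbb N\cup\{\infty\})^{\mathbb N}$, put $m_l=\nu_1+\dots+\nu_l$. Let $b_l(j)=\lfloor j/2^{m_l}\rfloor\bmod2$, with $b_l(j)=0$ if $m_l=\infty$. The instants
$$
t_j=2\pi j+\pi\sum_{l\ge1}2^{-l}b_l(j)
$$
define a signal that depends continuously on $\nu$. For every input, the argument of $x$ rotates at unit speed.

If some $\nu_l$ is infinite, the $t_j$ take finitely many values modulo $\pi$. With zero input, a sufficiently large initial state in a suitable direction has $|\operatorname{Im}x|\ge2$ at every jump. Its modulus is constant, so ISS fails.

If all $\nu_l$ are finite, any $2^{m_l+1}$ consecutive instants meet every dyadic subinterval of length $\pi2^{-l}$ modulo $\pi$. Thus, for each $r$, there is $m(r)$ such that any $m(r)$ consecutive jumps include one with $|\sin\arg x|\le1/r$.

The ball of radius $\|u\|_\infty$ is invariant. Outside it, a solution starting with modulus at most $r$ has non-increasing modulus, which is halved at least once in every $m(r)$ jumps. This gives ISS, uniformly in the initial time.

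The preimage of the ISS signals is therefore $\mathbb N^{\mathbb N}$. Compact subsets of this space are coordinatewise bounded, so a diagonal argument shows that countably many cannot cover it. Finally, a clock condition accepts the union over $r\in\mathbb N$ of the closed sets $\{\sigma:\sup_j|z_j|\le r\}$. ∎

## VI. Robustness and the critical ranks

It remains to show that the hypotheses on the critical ranks cover broad classes of systems. We begin with uncertain jumps, which lead to infinitely many modes, as permitted in [1].

Given $\Sigma$ and $r\ge0$, let $\Sigma_r$ have the modes $(p,D)$ with $p\in\mathcal M$ and $\|D\|\le r$. Its jump matrices are $J_p+D$, and its other data are those of $\Sigma$.

**Theorem 14.** For every $\Sigma$, the two critical ranks of $\Sigma_r$ coincide for all $r>0$ with at most $n$ exceptions.

*Proof.* We show that
$$
\overline k(\Sigma_r)\le\underline k(\Sigma_{r'})\qquad\text{for }r<r'.\tag{13}
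$$
By Lemma 10, the ranks then agree wherever the monotone function $r\mapsto\overline k(\Sigma_r)\in\{0,\dots,n\}$ is left-continuous. The argument is a closing perturbation in the spirit of Franks [14].

Let $k=\overline k(\Sigma_r)\ge1$, witnessed by a signal in $\Omega(C,0)$. By Ramsey's theorem and compactness, there is a matrix $\Pi_\infty$ with the following property. For each $\kappa>0$, there is an infinite index set on which $\|\Phi(j,i)-\Pi_\infty\|\le\kappa$ for all $i<j$.

The identity $\Phi(l,i)=\Phi(l,j)\Phi(j,i)$ gives $\Pi_\infty^2=\Pi_\infty$. The inequality $s_k(\Phi(j,0))\le Cs_k(\Phi(j,i))$ gives $\operatorname{rank}\Pi_\infty\ge k$.

Perturbing the jump matrices, we find invertible products $G$ of $\Sigma_{(r+r')/2}$ arbitrarily close to $\Pi_\infty$. Let $\Pi_G$ be the spectral projection of $G$ for the eigenvalues near one, and set
$$
Y=(I-\Pi_G+G\Pi_G)^{-1}.
$$
As $G\to\Pi_\infty$, we have $Y\to I$. The matrix $YG$ is the identity on the range of $\Pi_G$, and its other eigenvalues are near zero.

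Every $Y'$ in a fixed neighborhood of $I$ can be absorbed continuously into the last jump matrix of $G$, without leaving $\Sigma_{r'}$. Since $G$ is invertible, $YG$ is regular once $G$ is close enough to $\Pi_\infty$. This proves (13). ∎

The next result requires no uncertainty.

**Theorem 15.** Suppose that

1. all $J_p$ are invertible, and the matrices $A_p$ and $J_{p'}A_pJ_{p'}^{-1}$, for $p,p'\in\mathcal M$, generate $\mathbb R^{n\times n}$ as a Lie algebra;
2. $\Sigma$ is ISS for some signal, and some product has spectral radius greater than one.

Then $\underline k\ge1$.

*Proof.* **Step 1: A regular matrix exists.** This is an accessibility argument, cf. [15]. For a word with interior dwell times and product $G$, let $\mathcal T$ be the span of the matrices $(\partial G/\partial\theta_i)G^{-1}$. Appending an event with matrix $E=E(p,\theta)$ changes this space to $E(\mathcal T+\mathbb RA_p)E^{-1}$.

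Choose a word for which $\dim\mathcal T$ is maximal. All its extensions with interior dwell times are then maximal too. Hence $\mathcal T$ contains the span $\mathfrak a$ of all $X^{-1}A_pX$, where $X$ is the identity or a product with interior dwell times.

The invertible matrices whose conjugation preserves $\mathfrak a$ form a group. It contains every $E(p,\theta)$ with interior $\theta$, hence every $e^{tA_p}$ and every $J_p$. Thus $\mathfrak a$ contains the generators in 1) and is invariant under brackets with them. It follows that $\mathcal T=\mathbb R^{n\times n}$, so $G$ is regular.

**Step 2: Adjusting the spectral radius.** Let $U$ be a closed ball of invertible regular matrices with center $X_0$. Choose $s_0>0$ such that $e^sX_0\in U$ for $|s|\le s_0$. By 2), there are products $G_-$ and $G_+$ with $\|G_-\|<1<\varrho(G_+)$.

Given $r\in\mathbb N$, choose $j$ with $\|G_+^jX_0^r\|>1$. Then take the least $i$ for which $G=G_-^iG_+^jX_0^r$ has norm at most one. Its norm is at least $1/\|G_-^{-1}\|$.

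Since $\max_{X\in U}|\operatorname{tr}(XG)|\ge\|G\|/c$, some $X\in U$ satisfies $1/c\le\varrho(XG)\le c$, with $c$ independent of $r$. All matrices $e^sXG$ with $|s|\le rs_0$ are regular. For large $r$, one of them has spectral radius one. ∎

For finitely many modes, condition 1) holds on a nonempty Zariski open set of data. To see that it is nonempty, take a diagonal $A_p$ with nonzero trace and pairwise distinct differences of diagonal entries. Choose $J_p$ so that $J_pA_pJ_p^{-1}$ has no zero off-diagonal entry. Condition 2) says that both exponential stability and exponential instability occur.

**Corollary 16.** Let $n\ge2$ and assume the hypotheses of Theorem 15. Then every exact clock condition needs at least $n$ clocks. Moreover, Corollary 9 holds with $k=1$ in each of the following cases.

1. All $E(a)$ have positive entries. In this case the least number of clocks is exactly $n$.
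2. $s_1(E(a))s_2(E(a))<1$ for all $a$. This includes planar systems with Hurwitz modes and $J_p=I$.

*Proof.* The statements about clocks follow from Theorems 12 and 15, since $d_{\rm u}(k)\ge n$ for $1\le k\le n$. In case 1), Birkhoff's theorem [16] shows that the $E(a)$ uniformly contract the Hilbert projective metric. Every limit point of a bounded sequence $\Phi(j,0)$ therefore has rank at most one. In case 2), the same conclusion follows from the submultiplicativity of $s_1s_2$. Hence $\overline k\le1$. ∎

In particular, for $n\ge3$ and finitely many modes, MDADT and MDALT are never exact under these hypotheses. For the planar systems in case 2), the exponents in Table I are $3/2$ and $2$ for decreasing functions, and $1/2$ and $1$ for non-decreasing ones.

**Remark 17.** Every value $\underline k=\overline k=k\in\{1,\dots,n\}$ occurs with finitely many modes. Take the $\ell=2n^2$ flow matrices $\pm\alpha e_{ab}$, all with jump matrix $J=\operatorname{diag}(I_k,I_{n-k}/2)$. For small $\alpha>0$ and $k<n$, we have $s_1\cdots s_{k+1}(E(a))<1$. Hence $\overline k\le k$.

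Use each mode once. Give the negative modes a fixed interior dwell time $\theta_0$, and the positive modes variable dwell times $\theta_{ab}$. The product is $J^\ell(I+\alpha\mathcal L(\theta)+O(\alpha^2))$ in the $C^1$ sense. Here $\mathcal L$ is an affine bijection with $\mathcal L(\theta)_{ab}=\theta_{ab}-\theta_0$ for $a,b\le k$. The product is therefore regular for small $\alpha$.

On its invariant graph over $\mathbb R^k$, it acts as $I+\alpha(\theta_{ab}-\theta_0)_{a,b\le k}+O(\alpha^2)$. By the implicit function theorem, this equals $I$ for suitable dwell times. The other eigenvalues are near $2^{-\ell}$, so $\underline k\ge k$.

## VII. Conclusion

We bounded the number of Lyapunov functions needed to certify all signals of a linear impulsive switched system that have a prescribed stability margin. When the critical ranks agree and are positive, and the overshoot is sufficiently large, the bounds match up to logarithmic factors. A scalar correction term then saves one power of the margin, and advance knowledge of the signal saves $k(n-k)/2$ powers. The exponent for unknown signals also bounds from below the number of clocks in exact dwell time conditions with continuous updates.

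We have not determined the logarithmic factors. It also remains open whether the ranks agree for generic systems with finitely many modes, and whether $d_{\rm u}(\overline k)$ clocks always suffice when $1\le\overline k<n$.

## VIII. Appendix

### A. Technical Lemmas

**Lemma 18.** Let the matrices $G_j$ be uniformly bounded and uniformly positive definite, with $E_j^TG_jE_j\preceq e^{-2\kappa}G_{j-1}$ for some $\kappa>0$. Then
$$
W_\sigma(t_{j-1}+s,x)=e^{-\kappa s/(2\theta_+)}\big|e^{-sA_{p_j}}x\big|_{G_{j-1}},\qquad0\le s<\theta_j,
$$
is a decreasing ISS-Lyapunov function with $W_\sigma(t_j,x)=|x|_{G_j}$.

*Proof.* The function is uniformly equivalent to $|x|$. For some constant $\gamma$, it satisfies $\dot W_\sigma\le-\kappa W_\sigma/(2\theta_+)+\gamma\|u\|_\infty$ during flows, and $W_\sigma^+\le e^{-\kappa/2}W_\sigma^-+\gamma\|u\|_\infty$ at jumps. Definition 2 holds with linear $\varphi$, $\chi$, and $\alpha_3$. ∎

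The next lemma uses random sampling, as in the construction of hitting sets in [17].

**Lemma 19.** Let $\varepsilon\le1/2$ and $\tau,v>0$. Let $\mathcal B\subset[0,\varepsilon^{-2}I]$ be a compact set of positive volume with $t\mathcal B\subset\mathcal B$ for $t\in[0,1]$. There are at most
$$
c\Lambda\big(1+\tau\operatorname{vol}(\mathcal B)\,v^{-(n+1)/2}\big)
$$
rays that together meet every interval $[X,X+S]\subset\mathcal B$ for which $S\succeq\varepsilon I$, $\det S\ge v$, and $y^TSy\le\tau y^TXy$ for some $y\ne0$.

*Proof.* Round the entries of $X+S/4$ and $X+3S/4$ to the nearest multiples of $\varepsilon/(4n)$. The errors have norm at most $\varepsilon/8$. We obtain a subinterval $\mathcal I=[X',X'+S']$ with $X'\succeq X$ and $S/4\preceq S'\preceq S$. There are at most $\varepsilon^{-c}$ such subintervals.

Congruence by $S'^{1/2}$ has Jacobian $(\det S')^{(n+1)/2}$ on symmetric matrices. Hence $\operatorname{vol}\mathcal I\ge v^{(n+1)/2}/c$.

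The dilates $(1+2\tau)^{-i}\mathcal I$, for integers $0\le i\le1/\tau$, lie in $\mathcal B$. They are disjoint, as evaluation of $G\mapsto y^TGy$ shows, and each has volume at least $\operatorname{vol}(\mathcal I)/c$. The ray through a uniformly random point of $\mathcal B$ thus meets $\mathcal I$ with probability at least
$$
p_0=\frac{v^{(n+1)/2}}{c\,\tau\operatorname{vol}\mathcal B}.
$$
The probability that $N$ independent rays miss some subinterval is at most $\varepsilon^{-c}e^{-Np_0}$. This is less than one for $N>c\Lambda/p_0$. ∎

The first estimate below uses Minty's parametrization of monotone sets [18], in the form applied to nondegenerate costs in [19].

**Lemma 20.** Let $\rho$ be sufficiently small. Suppose that $\Delta(\xi,\eta)=\phi_1(\xi)+\phi_2(\eta)-b(\xi,\eta)$ is measurable and nonnegative for $|\xi|,|\eta|\le\rho$. Then, over these balls,
$$
\iint e^{-\Delta(\xi,\eta)/\delta}\,d\xi\,d\eta\le c\delta^{q/2},\qquad
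\int e^{-\max_{\eta\in\mathcal Y}\Delta(\xi,\eta)/\delta}\,d\xi\le c\delta^q,
$$
with $c$ independent of $\phi_1$, $\phi_2$, and $\delta>0$.

*Proof.* The case $q=0$ is trivial. Put
$$
\beta=b(\xi,\eta)+b(\tilde\xi,\tilde\eta)-b(\xi,\tilde\eta)-b(\tilde\xi,\eta).
$$
The same alternating sum for $\Delta$ equals $-\beta$. The mixed second derivative of $b$ at the origin is the trace pairing. Hence, for small $\rho$,
$$
\big|\beta-\operatorname{tr}\big((\eta-\tilde\eta)(\xi-\tilde\xi)\big)\big|\le\frac{|\eta-\tilde\eta|\,|\xi-\tilde\xi|}{2\sqrt q}.
$$

On a slice where $\eta+\xi^T$ is constant, this gives
$$
\Delta(\xi,\eta)+\Delta(\tilde\xi,\tilde\eta)\ge-\beta\ge|\xi-\tilde\xi|^2/2.
$$
So $\{\Delta\le t\}$ meets each slice in a set of diameter at most $c\sqrt t$. By Fubini's theorem, its measure is at most $ct^{q/2}$.

Next take $\tilde\eta=0$, and let $\eta\in\mathcal Y$ select an entry of $\xi-\tilde\xi$ of largest modulus. Then
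$$
|\beta|=|b(\xi,\eta)-b(\tilde\xi,\eta)|\ge\frac{\rho\,|\xi-\tilde\xi|}{2\sqrt q}.\tag{14}
$$
Also, $|\beta|\le\max_{\mathcal Y}\Delta(\xi,\cdot)+\max_{\mathcal Y}\Delta(\tilde\xi,\cdot)$. Thus $\{\xi:\max_{\mathcal Y}\Delta(\xi,\cdot)\le t\}$ has diameter at most $ct$ and measure at most $ct^q$.

Both assertions follow from $\int e^{-f/\delta}=\int_0^\infty e^{-t}\operatorname{meas}\{f\le\delta t\}\,dt$, valid for $f\ge0$. ∎

**Lemma 21.** Let $\mu$ be Haar measure on $GL_k^+$ and $\delta\le1/(2k)$. Regard $Z_j$ in (10) as a function of $T_j$. Then, for $\iota\in\{0,1\}$,
$$
\int_{|T_j-I|\le\rho}e^{-\psi_\iota(Z_j)/\delta}\,d\mu(T_j)\le c\,\delta^{k(k+1)/2-1+\iota},
$$
uniformly in $T_{j-1}$ and in the positive definite matrices $K_j,K_{j-1}$.

*Proof.* Write $T_j=tT^\circ$ with $t>0$ and $\det T^\circ=1$. Then $d\mu=(dt/t)\,d\mu_0$, where $\mu_0$ is a bi-invariant Haar measure on $SL_k$. Moreover,
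$$
Z_j=\alpha\,t^{1+k/2}AT^\circ A'
$$
for fixed $\alpha>0$ and $A,A'\in SL_k$.

Put $\mathcal J=\int_{SL_k}e^{-\psi_0/\delta}\,d\mu_0$. For $\iota=0$, the integral in the statement is at most $c\mathcal J$, because $t\in[1/2,2]$. For $\iota=1$, it is at most
$$
\int_{GL_k^+}e^{-\psi_1/\delta}\,d\mu
=\int_{SL_k}\int_0^{1/\|Z\|}t^{k/\delta}\,\frac{dt}t\,d\mu_0(Z)=\frac\delta k\,\mathcal J.\tag{15}
$$
It suffices to bound (15) by $c\delta^{k(k+1)/2}$.

Since $d\mu=c(\det Z)^{-k}dZ$, the left side of (15) is at most $c\int e^{-\psi_1/(2\delta)}\,dZ$. If $\psi_1(Z)\le s$, all singular values of $Z$ lie in $[e^{-s},1]$. Such a $Z$ lies in the unit ball and within distance $s$ of $SO(k)$, a compact submanifold of codimension $k(k+1)/2$. These matrices have Lebesgue measure at most $cs^{k(k+1)/2}$. Integrating over $s$ as in Lemma 20 gives the bound. ∎

**Lemma 22.** If $\varrho(K)>1$, there are $\kappa>0$ and $\lambda>1$ such that every product of $r$ matrices within distance $\kappa$ of $K$ has norm at least $\kappa\lambda^r$.

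*Proof.* Split $x=x_1+x_2$ according to the eigenvalues of maximal modulus and the remaining ones. In adapted norms, $K$ expands the first component by at least $\alpha>1$, and the second by at most $\alpha'<\alpha$. All matrices near $K$ preserve the cone $|x_2|\le|x_1|$ and expand $|x_1|$ on it by a fixed factor $\lambda>1$. ∎

**Lemma 23.** A continuous map from $[0,1]^d$ to a metric space of covering dimension less than $d$ has a fiber meeting two opposite faces.

*Proof.* Otherwise, by compactness, each point of the image has a neighborhood whose preimage meets no two opposite faces. Refine this cover of the image to a finite open cover of multiplicity at most $d$, and pull it back to the cube. Lebesgue's covering theorem [20] states that a finite open cover of $[0,1]^d$ in which no member meets two opposite faces has multiplicity at least $d+1$. This is a contradiction. ∎
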